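# A regularity threshold for the thermodynamics of adiabatic feedback control.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which feedback laws obey the microcanonic description of adiabatic control, and the limit on negentropy production that follows from it. For Hamiltonians with Anosov energy shells, the description holds if the law has modulus of continuity $o(r\ln\frac1r)$. For two degrees of freedom and a non-degenerate coupling this condition is exact. Every other concave modulus admits a fixed, memoryless law which, along a sequence of ever slower controls, locks most trajectories to a prescribed periodic orbit. In examples the limit is then exceeded by an arbitrarily large factor. A relay obeys the description under ergodicity alone, if its switching surface is regular and almost nowhere tangent to the flow. The last condition cannot be dropped.

*Introduction.* The mechanical interpretation of entropy goes back to Hertz, who argued that slow driving preserves the volume enclosed by an ergodic energy shell [1]. Anosov and Kasuga turned this into a theorem [2, 3]. Ergodicity leaves room for exceptional trajectories, so their proofs need a second ingredient: the driving must not compress a sizable part of phase space onto those trajectories.

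Compression, however, is what feedback is for. Allahverdyan and Saakian, extending [4], described slow feedback by microcanonic averages and obtained an upper limit on the rate of entropy reduction [5]. They constrain only the magnitude of the feedback law, and their optimal law is discontinuous.

Rigorous averaging theory asks for more. For hyperbolic fast motion and a $C^1$ slow field, Kifer proved that deviations from the averaged motion are exponentially improbable [6]. Finer limit theorems are known for smooth systems [7], and Anosov's method has been extended to billiard pistons [8]. The counterexamples of [9] rule out almost sure convergence but leave convergence in probability intact. Exceptional trajectories that gain energy by following periodic orbits were constructed in [10].

On the control side, small perturbations can steer a chaotic system to a periodic orbit and hold it there [11]. They can be computed from a prediction of the future state [12], an idea we use below. Information constraints on such schemes are studied in [13]. These controllers are tuned to the permitted size of the perturbation. In the adiabatic setup the law is fixed first, and its strength then goes to zero.

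Here we ask how regular a fixed law must be for the thermodynamic description to hold. For Anosov shells, anything better than log-Lipschitz suffices (Theorem 1). For two degrees of freedom and a non-degenerate coupling, no other concave modulus of continuity does: even convergence in probability fails, along a sequence of time-scales (Theorem 2). For relays the deciding feature is the geometry of the switching surface (Theorems 3 and 4). In particular, there are systems where the discontinuous law of [5] attains the limit of [5], while a continuous law exceeds it. We are not aware of an earlier sharp regularity condition for averaging over chaotic motion.

*Setup and assumptions.* Let $H(z,R)$ be a $C^\infty$ Hamiltonian with $n$ degrees of freedom, and write $x=(z,R)$. Denote by $B$ its vector field at constant $R$, and by $g^t$ the corresponding *frozen* flow. The controlled motion is
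$$\dot x=B(x)+\varepsilon F(x)\,\partial_R,\qquad |F|\le 1. \tag{1}$$
Here $\varepsilon=1/\tau_R$ is the inverse time-scale of the control. The law $F$ does not depend on $\varepsilon$.

Let $\Omega(E,R)$ be the volume of $\{H\le E\}$, and put $S=\ln\Omega(H(x),R)$ and $\beta=\partial_E\ln\Omega$. The slow variables $I=(S,R)$ label the energy shells, and $\langle\cdot\rangle_I$ is the microcanonic average. Eq. (1) gives exactly
$$\dot I=\varepsilon F\,(A,1),\qquad A=\beta\,[\partial_RH-\langle\partial_RH\rangle_I]. \tag{2}$$
In the slow time $\tau=\varepsilon t$, the averaged equations and the limit of [5] read
$$\frac{d\bar I}{d\tau}=V(\bar I),\qquad V(I)=\langle F\,(A,1)\rangle_I, \tag{3}$$
$$-\frac{d\bar S}{d\tau}\le\Pi(\bar I),\qquad \Pi(I)=\langle|A|\rangle_I. \tag{4}$$
Equality in (4) holds for $F=-\operatorname{sign}A$.

We assume throughout:

*i)* $I$ ranges over a closed disc $\mathcal D$. Over a neighbourhood of $\mathcal D$ the shells form a smooth family of compact connected manifolds without equilibria. Their union over $\mathcal D$ is $\mathcal X$.

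*ii)* The initial state $x_0$ has a given bounded probability density on $\mathcal X$.

*iii)* The horizon $\tau_0$ is such that $\tau_0\max|(A,1)|$ is less than the distance from the initial values of $I$ to $\partial\mathcal D$.

By *iii)*, the values of a law near $\partial\mathcal X$ are irrelevant. When we need the flow of a smooth law on all of $\mathcal X$, we cut the law off there.

We say that $F$ *obeys averaging* if $\sup_{\tau\le\tau_0}|I(x_{\tau/\varepsilon})-\bar I(\tau)|\to0$ in probability, where $\bar I(0)=I(x_0)$. If (1) has several solutions from one point, our statements cover all of them. Below, $K$ and $c,\lambda$ denote large and small positive constants, which may change between formulas.

Two further conditions will be invoked where needed.

**(A)** The frozen flow is Anosov on each shell, with unstable and stable bundles $E^u$ and $E^s$.

**(N)** There is no frozen trajectory along which $dA$ vanishes on $E^s$ at all times.

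Under (A), let $\lambda^u(x)$ be the instantaneous rate of volume expansion along $E^u$, and let $h$ be the Kolmogorov–Sinai entropy. We use the following known facts.

**a.** On each shell the microcanonic measure is ergodic. Every invariant probability $\nu$ on the shell has $h(\nu)\le\int\lambda^u d\nu$, with equality only for the microcanonic one [15].

**b.** The function $h$ is upper semicontinuous on the invariant probabilities of $\mathcal X$, since the flow is $C^\infty$ [16].

**c.** Measures carried by periodic orbits are dense among the invariant probabilities of a shell [17]. Each periodic orbit continues to a smooth family $\Gamma=\bigcup_{I\in\mathcal D}\gamma_I$ [14].

**d.** A Hölder function on a shell has a unique equilibrium state. Two such functions share it only if their difference has the same average on all periodic orbits [14].

Since $Dg^t$ preserves $dI$, it acts as the identity modulo the tangent spaces of the shells. Summing a geometric series therefore gives a continuous invariant splitting
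$$T\mathcal X=E^u\oplus E^{cs},\qquad \|Dg^t|_{E^{cs}}\|\le K(1+t),\quad t\ge0. \tag{5}$$
This splitting is dominated, so it persists under $C^1$-small perturbations, together with its invariant cones.

*Laws that obey averaging.* By a modulus we mean a continuous, increasing, concave function $\omega$ with $\omega(0)=0$. We write $F\in C_\omega$ if $|F(x)-F(x')|\le K\omega(d(x,x'))$ for some $K$.

**Theorem 1.** *Assume (A), and let $\omega(r)=o(r\ln\frac1r)$ as $r\to0$. Then every law in $C_\omega$ obeys averaging. The probability of any fixed deviation is at most $Ke^{-c/\varepsilon}$.*

We need a large-deviation estimate that is uniform in a $C^1$ neighbourhood of $B$. Its proof adapts the volume estimates of [15, 18].

**Lemma 1.** *Assume (A). Let $\varphi$ be continuous with zero average on every shell, and let $\delta>0$. There are $\eta,c,K>0$ with the following property. For every smooth field that is $\eta$-close to $B$ in $C^1$ and equals $B$ near $\partial\mathcal X$, its trajectories satisfy*
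$$\operatorname{vol}\Big\{x_0:\int_0^T\varphi(x_t)\,dt\ge\delta T\Big\}\le Ke^{-cT},\qquad T\ge0. \tag{6}$$

*Proof.* For some $\theta>0$, the topological pressure of $\theta\varphi-\lambda^u$ for the frozen flow on $\mathcal X$ is less than $\theta\delta$. Otherwise the variational principle and **b** give invariant measures $\nu_\theta$ with
$$h(\nu_\theta)-\int\lambda^u d\nu_\theta+\theta\int\varphi\,d\nu_\theta\ge\theta\delta .$$
By **a**, $\int\varphi\,d\nu_\theta\ge\delta$. By **b**, a limit point $\nu$ as $\theta\to0$ has $h(\nu)\ge\int\lambda^ud\nu$. Its ergodic components are then microcanonic, contradicting $\int\varphi\,d\nu\ge\delta$.

Take $c$ so that the pressure is below $\theta\delta-3c$. Fix a narrow cone field around $E^u$ in an adapted metric, and then a small $r$. By the definition of pressure, there are an integer $L$ and a finite set $Y$ whose frozen trajectories approximate every frozen trajectory within $r$ on $[0,L]$, with
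$$\sum_{y\in Y}\exp\int_0^L(\theta\varphi-\lambda^u)(g^ty)\,dt\le e^{(\theta\delta-3c)L}. \tag{7}$$
For small $\eta$, each perturbed trajectory of length $T=mL$ follows, block by block and within $2r$, some word $(y_1,\dots,y_m)\in Y^m$. The initial points following a given word have volume at most
$$K\exp\Big[cT-\sum_i\int_0^L\lambda^u(g^ty_i)\,dt\Big]. \tag{8}$$

To see this, slice the ball around $y_1$ by flat discs parallel to $E^u(y_1)$. Two points of one slice that follow the word stay $4r$-close. By strict cone invariance, their chord lies in the cone at all integer times. The final positions of all such points thus lie on a Lipschitz graph of bounded volume. Tangent planes to the slice also stay in the cone, so their expansion rate is within $c$ of $\lambda^u(g^ty_i)$ if the cone, $r$ and $\eta$ are small enough. The area formula and Fubini's theorem give (8).

If a point of the set (6) follows the word, uniform continuity gives $\theta\sum_i\int_0^L\varphi(g^ty_i)\,dt\ge(\theta\delta-c)T$. Summing (8) over these words and using (7), we get (6). An incomplete last block changes only $K$. ∎

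*Proof of Theorem 1.* Let $\Lambda$ be a common Lipschitz constant for the fields $C^1$-close to $B$. Mollify $F$ at the scale $r=e^{-(\Lambda\tau_0+1)/\varepsilon}$, obtaining $F_\varepsilon$. (Tying the smoothing scale to the small parameter is a device known from wave equations [19].) Then
$$|F-F_\varepsilon|\le K\omega(r),\qquad \varepsilon|\nabla F_\varepsilon|\le\frac{K\omega(r)}{r\ln(1/r)}\to0 .$$
So Lemma 1 applies to $B+\varepsilon F_\varepsilon\partial_R$. By Gronwall's inequality, its trajectory stays within $K\omega(r)e^{\Lambda\tau_0/\varepsilon}\to0$ of every solution of (1) with the same initial point.

Apply (6) to the components of $\pm[F\,(A,1)-V(I)]$, on a fine finite grid of slow times. For any $\delta>0$ we find that, except with probability $Ke^{-c/\varepsilon}$,
$$\Big|I(\tau)-I(0)-\int_0^\tau V(I(\tau'))\,d\tau'\Big|\le\delta,\qquad \tau\le\tau_0 .$$
Now $V\in C_\omega$ and $\int_0dr/\omega(r)=\infty$. Osgood's inequality shows that (3) has a unique solution, and that $\sup|I-\bar I|$ tends to zero with $\delta$. ∎

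*Feedback that looks ahead.* The proof above works because structure finer than $e^{-K/\varepsilon}$ has no time to be amplified. We now show that structure at the scale $e^{-c/\varepsilon}$ can take over the motion.

**Lemma 2.** *Let $n=2$ and assume (A), (N). Fix a family $\Gamma$ and $0<\delta<\min(1,\tau_0)$. There are $K,c>0$ with the following property. For every smooth law $F_*$ with $|F_*|<1$, and every $\varepsilon$ below a threshold depending on $F_*$, there is a smooth $f$ with*
$$|f|\le Ke^{-c/\varepsilon},\qquad|\nabla f|\le K, \tag{9}$$
*such that under the law $F_*+f/\varepsilon$, with probability at least $1-\delta$,*
$$\operatorname{dist}(x_t,\Gamma)\le K\varepsilon\qquad\text{for }\ \delta\le\varepsilon t\le\tau_0. \tag{10}$$

*Proof.* Let $\Phi^t$ be the flow of $B+\varepsilon F_*\partial_R$. This field tends to $B$ in $C^2$. The constants in this proof are independent of $F_*$, of $\varepsilon$, and of the gain $\kappa$ introduced in step 4.

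**1.** *Where the control has leverage.* Suppose that $\partial_R\in E^{cs}$ along a whole frozen trajectory. Differentiating $Dg^{-t}\partial_R(g^tx)$ shows that $[B,\partial_R]\in E^{cs}$ there. Up to sign, this is the Hamiltonian vector field of $\partial_RH$. Transport it together with a vector $e\in E^s$. Their symplectic product is conserved, and by (5) it tends to zero. Hence $d(\partial_RH)(e)=0$ along the trajectory, contradicting (N).

By compactness there are then $T_0,t_0>0$ and a smooth function $0\le a\le1$, supported where $\partial_R\notin E^{cs}$, with the following property. For small $\varepsilon$ and any law, a trajectory of (1) spends time at least $t_0$ in $\{a=1\}$ during each interval of length $T_0$.

**2.** *A tube around $\Gamma$.* Since $n=2$, the local stable and unstable manifolds of $\Gamma$ are smooth hypersurfaces $\{\xi=0\}$ and $\{\zeta=0\}$. The functions $\xi,\zeta$ may be defined only up to sign, which affects no formula below. By invariance,
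$$B\xi=\alpha\xi,\qquad B\zeta=-\alpha'\zeta$$
with smooth $\alpha,\alpha'$. The average of $\alpha'$ on each $\gamma_I$ is positive. Multiplying $\zeta$ by a positive function, we make $\alpha'>0$ on $\Gamma$.

Put $\ell=|\xi|+|\zeta|$, and multiply $\xi,\zeta$ by one large constant. Throughout the tube $\{\ell\le1\}$ we then have $\alpha'\ge\lambda$, and $|d\zeta(e)|<\frac14|d\xi(e)|$ for $0\ne e\in E^u$. Let $b=1-\ell$ in the tube and $b=0$ outside.

**3.** *The prediction time and the switching level.* Take an open neighbourhood of $\Gamma$ from which frozen trajectories keep $b\ge\frac34$ for time $T_0$. Let $Z$ be the closed set of points whose frozen trajectory misses this neighbourhood during $[0,T]$. The microcanonic measure of $Z$ is upper semicontinuous in $I$. By ergodicity it decreases to zero as $T\to\infty$.

Dini's theorem gives a $T$ and a continuous $\varphi\ge1_Z$ with $\langle\varphi\rangle_I<\delta/8$ for all $I$. By Lemma 1, the expected time average of $\varphi(\Phi^tx_0)$ over $[0,\delta/(2\varepsilon)]$ is below $\delta/4$ for small $\varepsilon$. We can therefore choose
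$$N\in\Big[\frac{\delta}{4\varepsilon},\frac{\delta}{2\varepsilon}\Big]\quad\text{with}\quad \operatorname{Prob}(\Phi^Nx_0\in Z)\le\frac\delta2 .$$

Put $m(x)=\min\{a(x),b(\Phi^Nx)\}$. Let $t(\mu)$ be the first time at which $m(\Phi^tx_0)\ge\mu$. If $\Phi^Nx_0\notin Z$, step 1 gives $t(\frac12)\le T_1\equiv T+T_0$.

Let $t_1$ be the constant fixed in step 5; it depends only on $B$ and the tube. Divide $[\frac14,\frac12]$ into $\lceil2T_1/(\delta t_1)\rceil$ equal intervals, and call their length $3\sigma$. When $t(\frac12)\le T_1$, the monotone function $t(\mu)$ grows by more than $t_1$ on at most $T_1/t_1$ of them. So for the left endpoint $\mu$ of some interval, the event
$$t(\mu+3\sigma)\le\min\{t(\mu)+t_1,\ T_1\} \tag{11}$$
has probability at least $1-\delta$. We fix this $\mu$.

**4.** *The law.* Write $y=\Phi^Nx$ and $v=D\Phi^N(x)\,\partial_R$. Define
$$f(x)=-k(x)\,\frac{\xi(y)}{d\xi(v)},\qquad k=\kappa\max\{m-\mu,0\}, \tag{12}$$
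with $f=0$ where $k=0$. This is a Newton step in $R$ that moves the predicted state $y$ toward the stable manifold.

Let $J_t(x)$ be the expansion factor of $\Phi^t$ along its one-dimensional unstable bundle. It is multiplicative along trajectories, with $J_t\ge e^{\lambda t}/K$ and $\|D\Phi^t\|\le KJ_t$. The chain rule over unit time steps gives
$$\|D^2\Phi^N\|\le K\sum_{0\le i\le N}J_{N-i}(\Phi^ix)\,J_i(x)^2=KJ_N\sum_{0\le i\le N}J_i\le KJ_N^2 .$$
On the support of $a$, the vector $\partial_R$ is uniformly transverse to the centre-stable bundle of $\Phi$. Hence $|v|\ge J_N/K$, and the direction of $v$ approaches $E^u$ as $\varepsilon\to0$. Where $k>0$ we thus have
$$|d\xi(v)|\ge J_N/K,\qquad |d\zeta(v)|\le\tfrac12|d\xi(v)|,$$
$$|\nabla\,d\xi(v)|\le KJ_N^2,\qquad|\nabla(k\,\xi(y))|\le K\kappa J_N .$$
It follows that $|f|\le K\kappa/J_N$, and that $f$ is Lipschitz with constant $K\kappa$. This is (9) once $\kappa$ is fixed. In particular $|F_*+f/\varepsilon|<1$ for small $\varepsilon$.

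**5.** *Capture.* Let $x_t$ be the controlled trajectory and $y_t=\Phi^Nx_t$. Since $\Phi^N$ preserves its generator,
$$\dot y=B(y)+\varepsilon F_*(y)\partial_R+fv,\qquad|fv|\le Kk|\xi| .$$
From now on $\xi,\zeta,\ell$ are evaluated at $y_t$. In the tube, for almost every $t$,
$$\frac{d|\xi|}{dt}=(\alpha-k)|\xi|+O(\varepsilon),\qquad \dot\ell\le\psi(y)-\tfrac12k|\xi|+O(\varepsilon), \tag{13}$$
where $\psi=\alpha|\xi|-\alpha'|\zeta|$ is Lipschitz. For $k=0$ the second relation is an equality. By (13), $\ell$ rises and $m(x_t)$ falls at rate at most $K$, however large $\kappa$ is.

Assume (11). Up to the time $t(\mu)$ we have $x_t=\Phi^tx_0$. During the next time $t_1$, compare $y_t$ with $y_t^0=\Phi^{N+t}x_0$. Both stay in the tube if $t_1$ is small. With $P=\int_{t(\mu)}^tk|\xi|\,dt'$, Gronwall's inequality gives $d(y_t,y_t^0)\le KP$. Then (13) yields
$$\ell(y_t)-\ell(y_t^0)\le(Kt_1-\tfrac12)P+K\varepsilon .$$
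Fix $t_1$ so that the bracket is negative. Since also $d(x_t,\Phi^tx_0)\le K\max|f|\to0$, we get $m(x_t)\ge\mu+2\sigma$ at the time $t(\mu+3\sigma)$.

Hence $m\ge\mu+\sigma$ and $k\ge\kappa\sigma$ for a further time $\sigma/K$. At its end, $t_*\le T_1+1$, we have
$$|\xi(t_*)|\le Ke^{-\kappa\sigma^2/K}+K\varepsilon,\qquad \ell(t_*)\le1-\mu-\sigma. \tag{14}$$

**6.** *Holding.* As long as $\ell\le1-\mu-\sigma/2$, we have $k\ge\kappa\sigma/2$ whenever $a(x_t)=1$. For large $\kappa$, step 1 then gives $\int_{t'}^t(\alpha-k)\le K-(t-t')$ for $t_*\le t'\le t$. By (13),
$$|\xi(t)|\le K\big(|\xi(t_*)|e^{-(t-t_*)}+\varepsilon\big),\qquad\dot\ell\le-\lambda\ell+K|\xi|+K\varepsilon. \tag{15}$$
Using (14), fix $\kappa$ so large that, for small $\varepsilon$, the last expression is negative whenever $\ell\ge\frac14$. The level $1-\mu-\sigma/2$ is then never reached, and (15) holds up to $\tau_0/\varepsilon$. Consequently $\ell\le K\varepsilon$ for $N\le t\le\tau_0/\varepsilon$.

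**7.** *The state follows its prediction.* Let $N\le t\le\tau_0/\varepsilon-N$. The curve $u\mapsto\Phi^{t+N-u}x_u$, for $t\le u\le t+N$, joins $y_t$ to $x_{t+N}$. Its velocity is $f(x_u)\,D\Phi^{t+N-u}\partial_R$, whose norm is at most
$$K\kappa\,|\xi(y_u)|\,\frac{J_{t+N-u}(x_u)}{J_N(x_u)}\le K\kappa\,\varepsilon\,e^{-\lambda(u-t)} .$$
So $d(x_{t+N},y_t)\le K\kappa\varepsilon$. Since $2N\le\delta/\varepsilon$, this gives (10). Finally, mollify $f$ so finely that trajectories move by at most $\varepsilon$. ∎

*The threshold is exact.* The constants of Lemma 2 do not depend on $F_*$. We can therefore build infinitely many corrections into one law.

**Theorem 2.** *Let $n=2$, assume (A), (N), and let $\limsup_{r\to0}\omega(r)/(r\ln\frac1r)>0$. Fix $\Gamma$ and $\delta$ as in Lemma 2, and a smooth law $F_0$ with $|F_0|<1$. There are a law $F\in C_\omega$ with $|F-F_0|\le\delta$, a constant $K$, and a sequence $\varepsilon_j\to0$ such that, for each $\varepsilon=\varepsilon_j$, (10) holds with probability at least $1-\delta$.*

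*Consequently, for $n=2$ under (A), (N), all laws in $C_\omega$ obey averaging if and only if $\omega(r)=o(r\ln\frac1r)$.*

*Proof.* Choose $r_j\to0$ with $\omega(r_j)\ge r_j\ln(1/r_j)/K$. Define $\varepsilon_j$ by $r_j=e^{-c/\varepsilon_j}$, with $c$ from (9). Inductively put $F_j=F_{j-1}+f_j/\varepsilon_j$, where $f_j$ is given by Lemma 2 for $F_*=F_{j-1}$.

By (9), the $j$-th correction has size at most $K\omega(r_j)$. Over a distance $r$ it varies by at most $K\min(r,r_j)\,\omega(r_j)/r_j$. Let $r_j$ decrease so fast that:

*i)* Lemma 2 applies, $|F_j|<1$, and the sizes of the corrections sum to at most $\delta$;

*ii)* the corrections after the $j$-th move the trajectories at $\varepsilon=\varepsilon_j$ by at most $\varepsilon_j$, which Gronwall's inequality allows because $F_j$ is smooth;

*iii)* at each step $\omega(r_j)$ is at least halved and $\omega(r_j)/r_j$ is at least doubled.

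Then $F=\lim F_j$ satisfies (10) as claimed. By *iii)* and concavity,
$$\sum_{r_j\ge r}r\,\frac{\omega(r_j)}{r_j}+\sum_{r_j<r}\omega(r_j)\le4\,\omega(r),$$
so $F\in C_\omega$.

For the last assertion take $\delta$ small, and let $F_0$ equal $\frac12$ on $\Gamma$ and vanish outside a thin tube. By (10), $R$ grows by nearly $\tau_0/2$. Eq. (3) predicts an arbitrarily small change, so averaging fails. The other direction is Theorem 1. ∎

Under the same assumptions, locking is typical among Hölder laws. Take the closure of the smooth laws in a Hölder norm of exponent less than one. By (9), $f/\varepsilon\to0$ in this norm. Consider the laws which, for some $\varepsilon<1/i$ and with probability at least $1-1/i$, keep $x_t$ within $1/i$ of $\Gamma$ for $1/i\le\tau\le\tau_0$. By Lemma 2 and Gronwall's inequality they contain an open dense set. There are countably many $\Gamma$. Hence a Baire-generic law locks to *every* periodic family, each along its own sequence of $\varepsilon$, with probability tending to one.

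*The attainable negentropy production.* Under (A), let $\langle\cdot\rangle_\gamma$ be the time average on a periodic orbit of the shell $I$, and put
$$\Pi_*(I)=\sup_\gamma\,\langle|A|\rangle_\gamma. \tag{16}$$
By **c**, the function $|A|-\Pi_*$ is upper semicontinuous and has non-positive mean under every invariant measure. As $\varepsilon\to0$, all limits of time averages along (1), over a fixed interval of slow time, are invariant measures. Thus (2) gives $-\Delta S\le\int\Pi_*\,d\tau+o(1)$ for any control.

For $n=2$ under (A), (N), this rate is approached near any given shell by fixed log-Lipschitz laws, along a sequence of $\varepsilon$. It suffices to apply Theorem 2 to a nearly maximizing orbit and a smooth $F_0$ with $-F_0A$ close to $|A|$.

Moreover, $\Pi_*>\Pi$ unless $|A|$ has the same average on all periodic orbits of the shell. Outside that case, **d** shows that the equilibrium state $\nu$ of $|A|-\lambda^u$ is not microcanonic. By **a**,
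$$\int|A|\,d\nu\ge\Pi+\int\lambda^ud\nu-h(\nu)>\Pi ,$$
and **c** gives $\Pi_*>\Pi$.

*Relay feedback.* The optimal law of [5] is discontinuous, so Theorem 1 does not cover it. Consider more generally
$$F=F_0+F_1\,\mathrm{sg}(G/w),\qquad|F_0|+|F_1|\le1. \tag{17}$$
Here $F_0,F_1,G$ are smooth, and $\mathrm{sg}$ is a smooth monotone function equal to the sign outside $[-1,1]$. The ideal relay is $w=0$. We consider two conditions near the support of $F_1$.

**(R)** Zero is a regular value of $G$ on every shell.

**(T)** The tangency set $\{G=BG=0\}$ has zero area in $\{G=0\}$.

**Theorem 3.** *Let the frozen flow be ergodic on almost every shell, and assume (R), (T). As $\varepsilon,w\to0$ at arbitrary relative speed, $I(x_{\tau/\varepsilon})$ converges in probability, uniformly for $\tau\le\tau_0$, to the solution of (3) for the ideal relay.*

*Proof.* We use a corrector, in the spirit of [3]. By (R), the shell average of a smooth multiple of $F_1\operatorname{sign}(G-G_0)$ is smooth in $(I,G_0)$ for small $G_0$. The averaged field $V_w$ therefore converges with all derivatives as $w\to0$.

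Let $\bar\rho(\tau,x)$ be a smooth density that depends on $x$ only through $I$, and whose $I$-marginal is transported by $V_w$. Take it initially supported near the initial shells. Inserted into the Liouville equation
$$\partial_t\rho+B\rho+\varepsilon\partial_R(F\rho)=0,$$
it leaves the residual $\varepsilon M$, where $M=\partial_\tau\bar\rho+\partial_R(F\bar\rho)$. Testing against functions of $I$ and using $\partial_RI=(A,1)$ shows that $\langle M\rangle_I=0$.

The only term of $M$ that is unbounded as $w\to0$ is $Q\,w^{-1}\mathrm{sg}'(G/w)$, with $Q=\bar\rho F_1\partial_RG$. Fix $\delta>0$. By (T) and the coarea formula there is a smooth cutoff $\chi$, supported in $\{BG\ne0\}$, such that $1-\chi$ times this term has $L^1(d\tau\,dx)$ norm at most $\delta$ for small $w$. With $Q_1=\chi Q/BG$, the rest of the term equals
$$B[Q_1\,\mathrm{sg}(G/w)]-\mathrm{sg}(G/w)\,BQ_1 .$$
So for small $w$, up to $2\delta$ in $L^1$, $M$ equals $B[Q_1\,\mathrm{sg}(G/w)]$ plus a bounded function $M_0$ independent of $w$. The shell average of $M_0$ has norm at most $2\delta$.

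Functions $Bu$, with $u$ smooth and supported in the interior, are dense among the $L^1$ functions with zero shell average. Indeed, a bounded function annihilating them is invariant, hence constant on almost every shell. Choose $u$ with $\|M_0-Bu\|_1\le3\delta$, and put $\rho_1=-Q_1\,\mathrm{sg}(G/w)-u$. The residual of $\bar\rho+\varepsilon\rho_1$ is
$$\varepsilon\,[M+B\rho_1]+\varepsilon^2\,[\partial_\tau\rho_1+\partial_R(F\rho_1)] .$$
The first bracket has norm at most $5\delta$. The second is bounded in $L^1$ uniformly in $w$, again by the coarea formula.

The Liouville evolution preserves the $L^1$ norm. So the true density starting from $\bar\rho(0,\cdot)$ stays within $5\delta+O(\varepsilon)$ of $\bar\rho$ for $\tau\le\tau_0$, and $\delta$ is arbitrary.

Now majorize the initial density by a finite sum of such $\bar\rho(0,\cdot)$, each with small support in $I$. Up to a vanishing mass, each summand stays near one solution of (3). This gives convergence in probability at each $\tau$. It is uniform in $\tau$ because the slow paths are uniformly Lipschitz. ∎

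For $H=\frac12|p|^2+U(q,R)$ with $n\ge2$ and $G=A$, condition (R) implies (T). Indeed, (R) forces $\nabla_q\partial_RU\ne0$ on the switching surface, and tangency means $p\cdot\nabla_q\partial_RU=0$. For such ergodic systems, under (R), the law of [5] thus attains (4) in the sense of Theorem 3.

Without (T), a relay can exceed (4) at *all* small $\varepsilon$. Solutions of the ideal relay are understood in Filippov's sense [20].

**Theorem 4.** *Let $n=2$ and assume (A), (N). Let the initial density be bounded away from zero near the shell $I_0$, and let $\Pi'<\Pi_*(I_0)$. There is an ideal relay satisfying (R) with the following property. For every small $\tau_1>0$ and all small $\varepsilon$, with probability at least $c\tau_1$, the entropy falls by at least $\Pi'\tau_1$ between the slow times $\tau_1$ and $2\tau_1$.*

*Proof.* Fix $\Pi''$ between $\Pi'$ and $\Pi_*(I_0)$. By **c**, the shell has orbits $\gamma$ of arbitrarily long prime period $L$ with $\langle|A|\rangle_\gamma>\Pi''$. Choose $x_*\in\gamma$ with $\partial_R\notin E^{cs}$.

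Around $x_*$ take a flow box crossed once by $\gamma$, in time less than one. Use coordinates $(t',\xi,\zeta,I)$ in which $B=\partial_{t'}$, the local stable manifold of $\Gamma$ is $\{\xi=0\}$, and $\Gamma=\{\xi=\zeta=0\}$. At $x_*$ we have $\ker d\xi=E^{cs}$. We may therefore arrange $\partial_R\xi>0$ in the box and $|d\xi_{x_*}|=1$.

Put $W(t)=d\xi_{x_*}\big(Dg^{-t}\partial_R(g^tx_*)\big)$. Then $|W|\le Ke^{-\lambda t}$, and step 1 of Lemma 2 gives $\int_1^{1+T_0}|W|\,dt\ge1/K$. These constants do not depend on $\gamma$. So we can let a function $u(t)$ approximate $-\operatorname{sign}A(g^tx_*)$ after a bounded initial interval, and cancel its integral against $W$ on $[1,1+T_0]$. For large $L$ this gives a smooth $u$, vanishing in the box, with $|u|\le1$ and
$$\int_0^LuW\,dt=0,\qquad-\int_0^LuA\,dt>\Pi'L+\max|A|. \tag{18}$$

Extend $u$ to a smooth law $F_0$ that vanishes in the box, and set
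$$F=F_0-\phi_1(t')\,\phi_2(\xi,\zeta,I)\operatorname{sign}\xi .$$
Here $\phi_1,\phi_2$ are bumps with values in $[0,1]$, whose product is supported inside the box. We take $\phi_2=1$ where $|\xi|,|\zeta|,|I-I_0|\le r$, and $\phi_2=0$ where one of these exceeds $2r$.

In the box $|\xi|$ never increases, and on $\xi=0$ the motion is the frozen one. A passage with $\phi_2=1$ brings any $|\xi|\le c_0\varepsilon$ to zero, with $c_0$ independent of $r$.

A trajectory leaving the box with $\xi=0$ and $|\zeta|,|I-I_0|\le2r$ returns with $|\xi|\le K(r\varepsilon+\varepsilon^2)$. This is because, on $\gamma$, the term of first order in $\varepsilon$ is proportional to $\int uW\,dt=0$. It also returns with $|\zeta|\le r/2$, since the stable multiplier is small for large $L$. Fix $r$ so small that it returns with $|\xi|\le c_0\varepsilon/4$. A trajectory that touches $\xi=0$ in the support of $\phi_1\phi_2$ is then trapped as long as $|I-I_0|\le r/2$. By (18), for small $r$ it loses entropy at a mean rate above $\Pi'$.

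Take $\tau_1$ so small that $I$ moves by less than $r/4$ in slow time $2\tau_1$. Let $C$ be the part of the box upstream of the support of $\phi_1$ where
$$c_0\varepsilon/2<\xi<c_0\varepsilon,\qquad|\zeta|<r/2,\qquad|I-I_0|<r/4 .$$
Its volume is at least $c\varepsilon$. Its points become trapped in the current passage, and trapped trajectories do not enter $C$.

Followed backward from $C$ for slow time $\tau_1$, trajectories therefore avoid the discontinuity and see a divergence $O(\varepsilon)$. The preimages of $C$ at the times $1,2,\dots,\lfloor\tau_1/\varepsilon\rfloor$ are disjoint, and each has volume at least $c\varepsilon$. For small $r$ they lie where the initial density is bounded below. Their total probability is at least $c\tau_1$. ∎

*Example.* Let a particle move on a closed surface of curvature $-1$, with
$$H=\tfrac12|p|^2+R\,U(q). \tag{19}$$
Condition (A) holds for a small disc $\mathcal D$ around $E=\frac12$, $R=0$. Denoting the area average by a bar, we have
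$$\Omega\propto E-R\bar U,\qquad A=\frac{U-\bar U}{E-R\bar U}.$$

At $R=0$, stable vectors project onto normals to the geodesic. Thus (N) fails only if $\nabla U$ is tangent to a complete geodesic. Along such a geodesic $\dot U=\pm|\nabla U|$. If $U$ is a Morse function, boundedness of $U$ forces the geodesic to pass through critical points repeatedly. Only countably many geodesic segments join critical points. By Baire's theorem, an arbitrarily small change of $U$ away from these points destroys the tangency on all of them. Then (N) holds, and by compactness it persists on a small $\mathcal D$. A further small change makes $\bar U$ a regular value, which gives (R) and (T) for $G=A$.

Now start from $0\le U\le1$, equal to one on a closed geodesic and supported in a collar that occupies a fraction $\varrho$ of the area. At $R=0$,
$$\frac{\Pi_*}{\Pi}\ge\frac{1-\varrho}{2\varrho}, \tag{20}$$
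and the small changes above affect this bound arbitrarily little. The law of [5] reduces the entropy at the rate $\Pi$, and no law covered by Theorem 1 does better. A suitable log-Lipschitz law, along its sequence of time-scales, reduces it faster by nearly the factor on the right of (20). This factor is unbounded as $\varrho\to0$.

*In conclusion*, slowness and ergodicity do not by themselves justify the thermodynamics of feedback control. On Anosov shells it is valid for laws better than log-Lipschitz. For two degrees of freedom and a non-degenerate coupling this threshold is exact, and at the threshold the largest negentropy production is set by periodic orbits. Regular relays are safe under ergodicity alone when they are almost nowhere tangent to the flow, but can fail when they switch on a stable manifold.

The two counterexamples have different limitations. The continuous laws capture almost all of the ensemble, but they have exponentially fine structure and are shown to work only along a sequence of time-scales. The relay works at every large time-scale, but we have shown only that it captures a positive fraction. Whether the log-Lipschitz threshold is also exact for $n\ge3$ remains open.
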